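\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\CMB}{\mathrm{CMB}}
\newcommand{\CMMB}{\mathrm{CMMB}}

\begin{document}

\title{Conway--Maxwell Bernoulli vectors with positive integer exponent: a short proof of the strongly Rayleigh property}
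\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cossette, Marceau, Mutti and Semeraro proved that the Conway--Maxwell-binomial distribution and the associated exchangeable Bernoulli distribution are strongly Rayleigh whenever the exponent $\nu$ is a positive integer.
We give a self-contained proof of both statements in a few lines.
It uses only the binomial theorem and the Gauss--Lucas theorem.
The multivariate statement is proved directly, without the Grace--Walsh--Szeg\H{o} theorem, and the univariate statement follows by setting all variables equal.
\end{abstract}

\section{Introduction}

In this paper, we give an elementary proof of the main theorem of \citet[Theorem~3.1]{cossette2026}.
The theorem concerns the Conway--Maxwell-binomial distribution $\CMB_d(r,\nu)$ of \citet{kadane2013} and the exchangeable Bernoulli distribution $\CMMB_d(r,\nu)$ associated with it.
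It states that both are strongly Rayleigh (SR) for every dimension $d$, every $r\in(0,1)$, and every $\nu\in\NN_+=\{1,2,\dots\}$.

The original proof has two stages.
The first shows that $\sum_k\binom{d}{k}^{\nu}z^k$ has only real zeros.
It uses the characterization of multiplier sequences by \citet{polya1914} and the location of the zeros of hypergeometric and Legendre polynomials.
The second passes from one variable to $d$ variables by Theorem~3.8 of \citet{borcea2009}, which rests on the Grace--Walsh--Szeg\H{o} theorem.

Other routes are available.
The first stage can be replaced by an appeal to the theorem of \citet{malo1895} on coefficientwise products of polynomials with real zeros.
It is also contained in the work of \citet{kabluchko2026}, who reach every real $\nu\geq2$; for integer $\nu$, their argument needs the zeros of the Laguerre polynomials and the Schur--Szeg\H{o} composition theorem.
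Both routes leave the second stage in place.
The multivariate statement also follows from Lemma~2.6 of \citet{shankar2026}.
That lemma relies on the zeros of Jacobi polynomials, on a homogenization theorem, and on polarization, which is again the Grace--Walsh--Szeg\H{o} theorem.

Our proof has a single stage and uses none of these results.
We fix the arguments $z_1,\dots,z_d$ of the joint generating function and store them in the complex polynomial $(t+z_1)\cdots(t+z_d)$.
Raising $\nu$ by one then amounts to multiplying by $(t+y)^d$ and taking the $d$-th derivative at $t=0$, and the Gauss--Lucas theorem shows that this derivative is not zero.
Since $z_1,\dots,z_d$ are never set equal during the induction, no theorem is needed to separate them afterwards.

Section~\ref{sec:Preliminaries} fixes the notation and recalls the Gauss--Lucas theorem with its proof.
The main theorem is proved in Section~\ref{sec:Main}.
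Section~\ref{sec:Extensions}, which is not needed for that proof, gives two further uses of the same argument.

\section{Definitions and preliminaries}\label{sec:Preliminaries}

\subsection{The Conway--Maxwell distributions and their generating functions}

Let $d\in\NN_+$, $r\in(0,1)$, and $\nu\in\RR$.
We write $W\sim\CMB_d(r,\nu)$ if $W$ has probability mass function (pmf)
\begin{equation*}
    f_W(k)=\frac{1}{S_d(r,\nu)}\binom{d}{k}^{\nu}r^k(1-r)^{d-k},\quad k\in\{0,\dots,d\},
\end{equation*}
where $S_d(r,\nu)>0$ is the normalizing constant.
We write $\II^e_W\sim\CMMB_d(r,\nu)$ for the exchangeable Bernoulli vector whose sum is distributed as $W$; see \citet{kadane2016}.
This vector gives mass $f_W(k)/\binom{d}{k}$ to each point of $\{0,1\}^d$ with $k$ coordinates equal to one.

For $\zz=(z_1,\dots,z_d)\in\CC^d$, the elementary symmetric polynomials $e_k(\zz)$ are defined by
\begin{equation}\label{eq:Qz}
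    Q_{\zz}(t):=\prod_{j=1}^d(t+z_j)=\sum_{k=0}^d e_k(\zz)\,t^{d-k}.
\end{equation}
The probability generating function (pgf) of a Bernoulli vector $\II$ is $\PPP_{\II}(\zz)=\E[z_1^{I_1}\cdots z_d^{I_d}]$.
Grouping the monomials by degree, we obtain
\begin{equation}\label{eq:pgf}
    \PPP_{\II^e_W}(\zz)=\frac{r^d}{S_d(r,\nu)}\sum_{k=0}^d\binom{d}{k}^{\nu-1}e_k(\zz)\Big(\frac{1-r}{r}\Big)^{d-k}.
\end{equation}
The pgf of $W$ is $\PPP_W(z)=\E[z^W]=\PPP_{\II^e_W}(z,\dots,z)$.

\subsection{The strongly Rayleigh property and the Gauss--Lucas theorem}

Let $\HHH=\{z\in\CC:\Im(z)>0\}$ and $\HHH_-=\{z\in\CC:\Im(z)<0\}$.
The following notion is due to \citet{borcea2009}, who show that, for Bernoulli vectors, it implies negative association.

\begin{definition}
    A Bernoulli vector, or a random variable with values in $\{0,\dots,d\}$, is SR if its pgf is non-zero whenever all its arguments lie in $\HHH$.
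\end{definition}

For a random variable, this means that all zeros of the pgf are real, because non-real zeros come in conjugate pairs.
We need one classical fact about zeros.

\begin{proposition}[Gauss--Lucas]\label{prop:GL}
    If a convex set $C\subseteq\CC$ contains all zeros of a non-constant complex polynomial $g$, then it contains all zeros of $g'$.
\end{proposition}
\begin{proof}
    Let $\zeta_1,\dots,\zeta_n$ be the zeros of $g$, with multiplicity, and let $g'(w)=0$.
    If $g(w)=0$, then $w\in C$.
    Otherwise, conjugating $0=g'(w)/g(w)=\sum_j1/(w-\zeta_j)$ gives $\sum_j(w-\zeta_j)/|w-\zeta_j|^2=0$, so $w$ is a convex combination of the $\zeta_j$.
\end{proof}

\section{The SR property for positive integer $\nu$}\label{sec:Main}

A small case shows the idea.

\begin{example}
    For $d=3$, $r=1/2$, and $\nu=2$, formula \eqref{eq:pgf} reads
    \begin{equation*}
        20\,\PPP_{\II^e_W}(\zz)=1+3e_1(\zz)+3e_2(\zz)+e_3(\zz).
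    \end{equation*}
    This is the coefficient of $t^3$ in $g(t)=(t+1)^3(t+z_1)(t+z_2)(t+z_3)$, that is, $g'''(0)/6$.
    If $\zz\in\HHH^3$, the origin is outside the convex hull of the zeros of $g$, so $g'''(0)\neq0$.
\end{example}

To iterate this step, we replace $t+1$ by $t+y$.
Define the operator $T$ by
\begin{equation*}
    Q(t)=\sum_{k=0}^d a_k\,t^{d-k}
    \quad\longmapsto\quad
    T[Q](t)=\sum_{k=0}^d\binom{d}{k}a_k\,t^{d-k}.
\end{equation*}
It changes neither the coefficient of $t^d$ nor the constant term.

\begin{lemma}\label{lem:T}
    If $Q$ is a complex polynomial of degree $d$ with all its zeros in $\HHH_-$, then so is $T[Q]$.
\end{lemma}
\begin{proof}
    Fix $y$ with $\Im(y)\geq0$; we must show that $T[Q](y)\neq0$.
    As $T[Q](0)=Q(0)\neq0$, we may assume $y\neq0$.
    By the binomial theorem, the coefficient of $t^d$ in $g(t)=(t+y)^dQ(t)$ is
    \begin{equation}\label{eq:key}
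        \frac{g^{(d)}(0)}{d!}=\sum_{k=0}^d\binom{d}{k}y^{d-k}a_k=T[Q](y).
    \end{equation}
    The polynomial $g$ has degree $2d$, and its zeros lie in $C=\HHH_-\cup\{-y\}$.
    This set is convex, being an open half-plane together with one point of its closure.
    By Proposition~\ref{prop:GL}, applied $d$ times, the zeros of $g^{(d)}$ lie in $C$.
    Since $0\notin C$, we have $g^{(d)}(0)\neq0$.
\end{proof}

The main theorem follows at once.

\begin{theorem}[\citealp{cossette2026}]\label{thm:main}
    Let $d\in\NN_+$, $r\in(0,1)$, and $\nu\in\NN_+$.
    Then both $\II^e_W\sim\CMMB_d(r,\nu)$ and $W\sim\CMB_d(r,\nu)$ are SR.
\end{theorem}
\begin{proof}
    Fix $\zz\in\HHH^d$.
    The zeros $-z_1,\dots,-z_d$ of $Q_{\zz}$ lie in $\HHH_-$.
    By Lemma~\ref{lem:T}, applied $\nu-1$ times, so do the zeros of $T^{\nu-1}[Q_{\zz}]$.
    Since $(1-r)/r$ is real, \eqref{eq:Qz} and \eqref{eq:pgf} give
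    \begin{equation*}
        \PPP_{\II^e_W}(\zz)=\frac{r^d}{S_d(r,\nu)}\,T^{\nu-1}[Q_{\zz}]\Big(\frac{1-r}{r}\Big)\neq0.
    \end{equation*}
    Taking $z_1=\dots=z_d=z$ gives $\PPP_W(z)\neq0$ for every $z\in\HHH$.
\end{proof}

Several ingredients of this proof come from earlier work.
The induction on $\nu$ through the weights $\binom{d}{k}$ is that of \citet{cossette2026}, who apply it to real polynomials.
The statement of Lemma~\ref{lem:T} is not new: it follows from the composition theorem of \citet{szego1922} once the zeros of $\sum_k\binom{d}{k}^2t^k$ are known to be negative.
Viewing a composition of polynomials as a differential expression evaluated at the origin is an old device; see \citet{debruijn1949}.
Extracting a coefficient from a product of linear factors under the control of the Gauss--Lucas theorem is familiar from the work of \citet{gurvits2008} on permanents.
The simplification here comes from two choices.
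Identity \eqref{eq:key} involves only the auxiliary polynomial $(t+y)^d$, whose zeros are evident, and this removes the special functions and the composition theorems.
Starting the induction from $Q_{\zz}$, rather than from $(1+t)^d$, removes the Grace--Walsh--Szeg\H{o} theorem.

\section{Extensions}\label{sec:Extensions}

We now apply Lemma~\ref{lem:T} to two other starting polynomials.
The first concerns real exponents, and the second concerns vectors that need not be exchangeable.

\subsection{Real exponents}

Lemma~3.1 of \citet{cossette2026} gives the step from $\nu$ to $\nu+1$ for every real $\nu$.
Our argument recovers it in the same generality.

\begin{corollary}
    Let $r\in(0,1)$ and $\nu\in\RR$.
    If $W\sim\CMB_d(r,\nu)$ is SR, then so is $W'\sim\CMB_d(r,\nu+1)$.
\end{corollary}
\begin{proof}
    The pgf of $W$ has degree $d$, positive coefficients, and real zeros.
    Hence $\PPP_W(z)=f_W(0)\prod_{j=1}^d(1+\rho_jz)$ with all $\rho_j>0$.
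    For $z\in\HHH$, the polynomial
    \begin{equation*}
        Q(t)=f_W(0)\prod_{j=1}^d(t+\rho_jz)=\sum_{k=0}^d f_W(k)z^kt^{d-k}
    \end{equation*}
    has all its zeros in $\HHH_-$.
    By Lemma~\ref{lem:T}, $T[Q](1)\neq0$, and $T[Q](1)$ is a positive multiple of $\PPP_{W'}(z)$.
\end{proof}

The method moves $\nu$ in unit steps only, so it does not reprove the result of \citet{kabluchko2026} for non-integer $\nu\geq2$.

\subsection{Unequal marginal means}

Section~4.2 of \citet{cossette2026} uses independent thinning to turn an SR Conway--Maxwell vector into an SR vector with prescribed marginal means, each at most $1/2$.
The standard technique of exponential tilting, called imposing an external field by \citet{borcea2009}, reaches all marginal means in $(0,1)$.
For $\bth\in\RR^d$, let
\begin{equation*}
    f_{\bth}(\ii)=\frac{1}{Z(\bth)}\binom{d}{i_1+\dots+i_d}^{\nu-1}\exp(\bth\cdot\ii),\quad\ii\in\{0,1\}^d,
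\end{equation*}
where $Z(\bth)$ is the normalizing constant.

\begin{proposition}
    Let $\nu\in\NN_+$.
    A Bernoulli vector with pmf $f_{\bth}$ is SR for every $\bth\in\RR^d$.
    Moreover, every $\pp\in(0,1)^d$ is the vector of marginal means of some $f_{\bth}$.
\end{proposition}
\begin{proof}
    For $\zz\in\HHH^d$, put $Q(t)=\prod_j(t+\exp(\theta_j)z_j)$.
    The pgf at $\zz$ equals $T^{\nu-1}[Q](1)/Z(\bth)$, which is non-zero by Lemma~\ref{lem:T}.

    Now let $\Phi(\bth)=\ln Z(\bth)-\bth\cdot\pp$.
    In the sum defining $Z(\bth)$, keep only the term in which $i_j=1$ exactly when $\theta_j>0$.
    Its binomial weight is at least one, so
    \begin{equation*}
        \Phi(\bth)\geq\sum_{j=1}^d\big(\max\{\theta_j,0\}-\theta_jp_j\big)\geq\sum_{j=1}^d\min\{p_j,1-p_j\}\,|\theta_j|.
    \end{equation*}
    The smooth function $\Phi$ therefore attains its minimum.
    At a minimizer, $0=\partial\Phi/\partial\theta_j=\sum_{\ii}i_jf_{\bth}(\ii)-p_j$ for every $j$.
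\end{proof}

\end{document}
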